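# The Price of Amplitude Equivariance: One Norm Denoises Near-Optimally at All Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unser and Ducotterd showed that a symmetric convex regularizer is amplitude-equivariant only if it is a power of a seminorm. We study how much denoising performance this restriction gives away. For every signal distribution of finite variance, we construct a single norm whose mean-square error, at every noise level, is at most 2.7 times that of the best nonexpansive denoiser retrained for that level, up to a logarithmic remainder. For mixtures of log-concave distributions, the factor drops to 2 and the competitor may be any estimator. We then construct Gaussian mixtures on which a non-equivariant convex regularizer beats every equivariant one by a factor $2-o(1)$, and we show that the logarithmic remainder is necessary. The worst-case price of equivariance is therefore 3 dB for such mixtures, and between 3 and 4.32 dB in general. The main tool is a geometric theorem: the projection onto one convex body can imitate countably many optimal transport maps at once.

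## 1. Introduction

A variational reconstruction method balances fidelity to the data against a regularizer, which is now commonly learned from examples. Convex regularizers are favored when stability matters. Unser and Ducotterd [20] add the requirement of amplitude equivariance, which leaves only the powers of seminorms, and they prove that two polyhedral architectures approximate every norm.

Their universality theorem compares norms with other norms, so it does not say what is lost by excluding the remaining convex functionals. Their experiments suggest that the loss is small. Learning general convex potentials gains at most 0.01 dB over a weighted $\ell_1$-norm, and retraining at each noise level gains at most 0.04 dB. Two lines of earlier work bear on these observations.

**(i) Performance of convex penalties.** The denoising error of a given penalty is governed by its subdifferentials [17]. For independent, identically distributed coefficients, Celentano and Montanari [4] quantify the gap between permutation-invariant convex penalties and the Bayes estimator. Learned convex penalties have been observed to transfer across noise levels [16], although there are obstructions to reproducing the Bayes estimator exactly at two levels [14].

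**(ii) Optimal gauges.** The works [13, 15] fit a homogeneous regularizer to a distribution by minimizing its mean value under a volume constraint. That criterion is a likelihood, rather than a reconstruction error.

We ask how much can be gained, for an arbitrary prior, by giving up both equivariance and the use of a single regularizer. We make three contributions.

1. **An upper bound.** One norm is within a factor 2.7 of all nonexpansive denoisers at all noise levels. For mixtures of log-concave priors, it is within a factor 2 of the Bayes estimator (Theorem 3.1).
2. **A lower bound.** The factor 2 and the order of the logarithmic remainder cannot be improved, even against convex competitors (Theorem 5.1).
3. **A geometric principle.** Optimal transport maps from noisy data to white noise are, up to logarithmic error, projections onto a common convex body (Theorem 3.2).

Section 2 fixes the setting. Section 3 derives the upper bound from two results on optimal transport, which are proved in Section 4. Section 5 constructs the extremal examples. The classical theorems that we invoke are stated in Appendix A.

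## 2. Problem Formulation

### 2.1. Denoising Benchmarks

We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$ for a random vector $X$. The symbol $\gamma$ denotes both the standard Gaussian measure and its density. Surface measure is written $dS$.

The signal $s\in\mathbb R^d$ is random, with $0<\|s\|<\infty$. We observe $y=s+\sigma w$, where $w\sim\gamma$ is independent of $s$. The root-mean-square error of a denoiser $f$ is
$$\mathcal E_\sigma(f)=\|f(s+\sigma w)-s\|.$$
Let $\mathcal E^{\rm Bayes}_\sigma$ be its infimum over all measurable $f$, and $\mathcal E^{\rm Lip}_\sigma$ its infimum over all 1-Lipschitz $f$. The latter class contains
$$\operatorname{prox}_g(y)=\arg\min_x\ \tfrac12|y-x|^2+g(x)$$
for every proper closed convex $g$. Both benchmarks are optimized anew for each $\sigma$. Our remainders involve
$$\ell_\sigma=\log\big(2+d+\|s\|^2/\sigma^2\big).$$

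### 2.2. Denoisers of Seminorm Type

By [20, Theorem 2.3], the symmetric convex amplitude-equivariant regularizers are the functionals $p^r$, with $p$ a seminorm and $r\ge1$. Our lower bound covers a larger class.

**Definition 2.1.** A measurable denoiser $f$ is *of seminorm type* if there is a seminorm $p$ such that, for every $y$, one has $y-f(y)\in\lambda\,\partial p(f(y))$ for some $\lambda=\lambda(y)\ge0$.

This includes $\operatorname{prox}_{\lambda p^r}$, even when $\lambda$ and $r$ are tuned from the data. For the upper bound, $r=1$ and $\lambda=\sigma$ suffice.

**Lemma 2.2.** *Let $C=-C$ be a convex body, $\Pi$ the projection onto $C$, and $p(x)=\max_{v\in C}\langle v,x\rangle$. Put $\bar s=s/\|s\|$ and $e_a=w-\Pi(a\bar s+w)$ for $a>0$.*

1. *We have $\mathcal E_\sigma(\operatorname{prox}_{\sigma p})=\sigma\|e_a\|$ with $a=\|s\|/\sigma$.*
2. *If $a<b$, then $|e_a|\le|e_b|$.*

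*Proof.* Item 1 follows from Moreau's identity $\operatorname{prox}_{\sigma p}(y)=y-\sigma\Pi(y/\sigma)$. For Item 2, homogeneity gives $w-e_a\in\partial p(\bar s+e_a/a)$. Since $\partial p$ is monotone, $\langle e_b-e_a,\ e_a/a-e_b/b\rangle\ge0$. By Cauchy–Schwarz,
$$(|e_a|-|e_b|)\,(|e_a|/a-|e_b|/b)\le0 .$$
If $|e_a|>|e_b|$, both factors would be positive. ∎

## 3. Near-Optimal Equivariant Regularizers

### 3.1. One Norm for All Noise Levels

**Theorem 3.1 (Statistical universality of norms).** *There is an absolute constant $c$ with the following properties.*

1. *For every prior, there is a norm $p$ such that, for all $\sigma>0$,*
$$\mathcal E_\sigma(\operatorname{prox}_{\sigma p})\le\sqrt{2.7}\;\mathcal E^{\rm Lip}_\sigma+c\,\sigma\sqrt{\ell_\sigma}.$$
2. *If the prior is a mixture of $K$ log-concave distributions, possibly degenerate, there is a norm $p$ such that, for all $\sigma>0$,*
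$$\mathcal E_\sigma(\operatorname{prox}_{\sigma p})\le\sqrt2\;\mathcal E^{\rm Bayes}_\sigma+c\,\sigma\sqrt{\ell_\sigma+\log K}.$$

*In both cases, $p$ can be chosen invariant under the circular shifts of the pixel grid.*

These errors are totals over $d$ pixels, so the remainders should be compared with the input error $\sigma\sqrt d$. In particular, Item 2 is informative for Gaussian mixtures with $e^{o(d)}$ components and arbitrary means and covariances.

The proof uses an intermediate denoiser. Let $x$ have law $\nu$ with finite second moment, and let $q=\nu*\gamma$ be the density of $x+w$. The *whitening map* of $\nu$ is the gradient $T$ of a convex function that transports $q$ to $\gamma$. The denoiser $y-T(y)$ leaves an exactly Gaussian residual, and its error is $w-T(x+w)$. This differs from the transport denoisers of [10], which match the law of the signal.

**Theorem 3.2 (One projection imitates many whitening maps).** *Let $(\nu_j)$ be a countable family of distributions, with whitening maps $T_j$ and positive weights $\pi_j$ that sum to one. Put $q_j=\nu_j*\gamma$ and $M_j=\int|y|^2q_j$, and assume that $\bar M=\sum_j\pi_jM_j<\infty$. Let $\mathcal G$ be a finite group of orthogonal matrices that contains $-I$. Then there is a $\mathcal G$-invariant convex body whose projection $\Pi$ satisfies, for every $j$,*
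$$\int|\Pi-T_j|^2\,q_j\le2\log\frac{1800\,|\mathcal G|\,\bar M M_j^2}{\pi_j}.$$

**Proposition 3.3 (Error of whitening).** *Let $T$ be the whitening map of the law of $x$, and let $\rho=\sqrt{5/7}$.*

1. *For every 1-Lipschitz $f$, we have $\|w-T(x+w)\|^2\le2.7\,\|f(\rho x+w)-\rho x\|^2$.*
2. *If the law of $x$ is log-concave, then $\|w-T(x+w)\|^2\le2\,\|f(x+w)-x\|^2$ for every measurable $f$. Moreover, the Bayes estimator of $x$ is 1-Lipschitz.*

Both results are proved in Section 4.

*Proof of Theorem 3.1.* Let $\mathcal G$ consist of the circular shifts and their negatives, so that $|\mathcal G|\le2d$. Put $\pi_j=j^{-4}/\zeta(4)$ for $j\ge1$.

*Item 1.* Apply Theorem 3.2 with $\nu_j$ the law of $j\bar s$. Here $M_j=d+j^2$ and $\bar M\le d+2$. Let $p$ be the support function of the resulting body.

Given $\sigma$, put $a=\|s\|/\sigma$ and $j=\lceil a/\rho\rceil$. Then $j\ge a$ and $|\rho j-a|\le1$. Lemma 2.2 and Theorem 3.2 give
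$$\|e_a\|\le\|e_j\|\le\|w-T_j(j\bar s+w)\|+O(\sqrt{\ell_\sigma}).$$
If $f$ is 1-Lipschitz, so is $\bar f(y)=f(\sigma y)/\sigma$, and hence
$$\|\bar f(\rho j\bar s+w)-\rho j\bar s\|\le\mathcal E_\sigma(f)/\sigma+2 .$$
We conclude with Proposition 3.3(1), since $\ell_\sigma\ge1$.

*Item 2.* Let $i$ be the random label of the mixture component, with probabilities $\alpha_i>0$. Apply Theorem 3.2 to the conditional laws of $j\bar s$ given $i$, with weights $\pi_j\alpha_i$. Take $j=\lceil a\rceil$. We have $\sum_i\alpha_iM_{j,i}=d+j^2$ and $\sum_i\alpha_i\log(1/\alpha_i)\le\log K$. Jensen's inequality therefore gives
$$\|e_a\|\le\|e_j\|\le\|w-T_{j,i}(j\bar s+w)\|+O\big(\sqrt{\ell_\sigma+\log K}\big),$$
where the expectations include $i$.

Let $f_i$ be the Bayes estimator of $a\bar s$ from $a\bar s+w$ when $i$ is known. Knowing the label can only reduce the Bayes error. By Proposition 3.3(2), the first term on the right is thus at most
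$$\sqrt2\,\|f_i(j\bar s+w)-j\bar s\|\le\sqrt2\,\big(\|f_i(a\bar s+w)-a\bar s\|+2\big)\le\sqrt2\,\big(\mathcal E^{\rm Bayes}_\sigma/\sigma+2\big).\qquad∎$$

### 3.2. Polyhedral Realization

**Corollary 3.4.** *Fix $\sigma_0>0$. For $\sigma\ge\sigma_0$, both bounds of Theorem 3.1 hold, with $c+1$ in place of $c$, for a polyhedral norm. This norm can be taken in the analysis form $\|F^{\mathsf T}x\|_{\ell_\infty}$ or in the synthesis form $\min\{\|z\|_{\ell_1}:Vz=x\}$.*

*Proof.* Let $\epsilon=(d+\|s\|^2/\sigma_0^2)^{-1}$. By [20, Theorem 3.4], either form provides a norm $p'$ with $(1-\epsilon)p\le p'\le p$. Its dual ball satisfies $(1-\epsilon)C\subseteq C'\subseteq C$. Let $u$ and $u'$ be the projections of $y$ onto $\sigma C$ and $\sigma C'$. Adding
$$\langle y-u,u'-u\rangle\le0\quad\text{and}\quad\langle y-u',(1-\epsilon)u-u'\rangle\le0$$
gives $|u-u'|^2\le\epsilon\langle y-u',u\rangle\le\epsilon|y|^2$. The error therefore changes by at most $\sqrt\epsilon\,\|y\|\le\sigma$. ∎

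## 4. Supporting Transport Theory

### 4.1. Whitening Maps

Let $y=x+w$ have density $q=\nu*\gamma$. The function
$$\frac{q(y)}{\gamma(y)}=\int e^{\langle y,x\rangle-|x|^2/2}\,d\nu(x)\tag{4.1}$$
is log-convex, so that $-\nabla^2\log q\preceq I$. Moreover, $-\nabla\log q(y)=\mathbb E[w\mid y]$, whence $\int|\nabla\log q|^2q\le d$. By (A1), the whitening map is a smooth diffeomorphism, and its symmetric Jacobian matrix $A=\nabla T$ satisfies
$$0\prec A\preceq I,\qquad q=\gamma(T)\det A.\tag{4.2}$$

**Lemma 4.1.** *If $S:\mathbb R^d\to\mathbb R^d$ is Lipschitz and monotone, then*
$$\mathbb E\langle S(y),w\rangle=\mathbb E\operatorname{tr}\nabla S,\qquad\mathbb E\langle S(y),T(y)\rangle=\mathbb E\operatorname{tr}(\nabla S\,A^{-1}).$$

*Proof.* The first identity is Gaussian integration by parts. For the second, note that monotonicity gives $\operatorname{tr}(\nabla S\,B)\ge0$ for every symmetric $B\succeq0$. Thus $U=S\circ T^{-1}$ is locally Lipschitz, belongs to $L^2(\gamma)$, and has nonnegative divergence. For smooth cutoffs $\chi_R\uparrow1$ with $\sup|\nabla\chi_R|\to0$,
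$$\int\chi_R\operatorname{div}U\,d\gamma=\int\big(\chi_R\langle U,z\rangle-\langle U,\nabla\chi_R\rangle\big)\,d\gamma(z).$$
We pass to the limit by monotone convergence on the left and dominated convergence on the right. ∎

*Proof of Proposition 3.3.* Put $Z=w-T(y)$ and $\delta=\mathbb E\langle w,Z\rangle=\mathbb E\operatorname{tr}(I-A)$. Since $w$ and $T(y)$ are both standard Gaussian, $\|Z\|^2=2\delta$.

*Item 2.* By (A2), $q$ is log-concave. Hence $S=-\nabla\log q$ satisfies $0\preceq\nabla S\preceq I$, and the Bayes estimator $y-S(y)$ is 1-Lipschitz. Since $S(y)=\mathbb E[w\mid y]$ and $A^{-1}\succeq I$, Lemma 4.1 gives
$$d-\delta=\mathbb E\langle S,T\rangle\ge\mathbb E\langle S,w\rangle=d-\|w-S\|^2 .$$
Thus $\delta$ is at most the Bayes mean-square error $\|w-S\|^2$.

*Item 1.* The map $S_0=\mathrm{id}-f$ is Lipschitz and monotone. Put $v=S_0(\rho x+w)$, so that the error of $f$ is $w-v$. For fixed $x$, expand $v=\sum_nv_n$ and $Z=\sum_nZ_n$ into Hermite components of degree $n$ in $w$. By (A5),
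$$\sum_n\rho^nv_n=S(x+w),\qquad S(y):=\int S_0\big(\rho y+\sqrt{1-\rho^2}\,z\big)\,d\gamma(z).$$
The map $S$ is again Lipschitz and monotone.

We test the error against $V=\sum_n(1+n)\rho^nZ_n$. Since $\nabla_wZ=I-A$, Lemma 4.1 and (A5) yield
$$\mathbb E\langle v,V\rangle=\mathbb E\langle S,Z\rangle+\mathbb E\operatorname{tr}\big(\nabla S\,(I-A)\big)=\mathbb E\operatorname{tr}\big(\nabla S\,(2I-A-A^{-1})\big)\le0 .$$
Since $w$ has degree one, $\mathbb E\langle w,V\rangle=2\rho\delta$. Hence $\mathbb E\langle w-v,V\rangle\ge2\rho\delta$.

Next, $(1+n)^2(5/7)^n\le1+13n/7$ for all $n\ge0$. This is checked directly for $n\le3$, and the left side never exceeds 7. Therefore
$$\|V\|^2\le\|Z\|^2+\tfrac{13}7\,\mathbb E\operatorname{tr}\big((I-A)^2\big)\le\tfrac{27}7\,\delta .$$
Cauchy–Schwarz now gives $\|w-v\|^2\ge\frac{20}{27}\delta=\|Z\|^2/2.7$. ∎

### 4.2. Construction of the Convex Body

A projection sends the whole exterior of a body to its boundary, so it cannot whiten exactly. We require instead that it spread the data over the boundary no more densely than a multiple of Gaussian surface measure. This is a one-sided relative of the Gaussian Minkowski problem [11].

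**Definition 4.2.** A convex body $C$, with projection $\Pi$, is *$\Lambda$-adapted* to $q$ if

- (a) $q\le\Lambda\gamma$ on $C$;
- (b) $\int_{\Pi^{-1}(E)}\operatorname{dist}(y,C)\,q(y)\,dy\le\Lambda\int_E\gamma\,dS$ for every Borel set $E\subseteq\partial C$.

**Proposition 4.3.** *Let $\nu$ be a $\mathcal G$-invariant distribution whose support spans $\mathbb R^d$. Put $q=\nu*\gamma$ and assume that $M=\int|y|^2q<\infty$. Then some $\mathcal G$-invariant convex body is $10M$-adapted to $q$.*

We optimize over convex sets and then show that the convexity constraint is inactive. The thresholding step is borrowed from threshold dynamics [8]. The use of Prékopa's theorem follows the entropic proof of Caffarelli's theorem in [9].

*Proof.* In Steps 1–3, we assume that $\nu$ has compact support. Fix $0<\varepsilon\le1/4$, and let $\gamma_\varepsilon$ be the density of $N(0,\varepsilon I)$.

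*Step 1: A variational problem.* Let $\mathcal K$ be the family of closed, convex, $\mathcal G$-invariant sets of Gaussian measure $1/2$. Each contains the centered ball of radius $r_0=\sqrt{2\pi}/4$, because a symmetric slab of smaller half-width has measure less than $1/2$. For $C\in\mathcal K$, put
$$u_C=\gamma_\varepsilon*1_C,\qquad\Phi(C)=-\int(\varepsilon\log u_C+1_C)\,q .$$
Integration over that ball gives $c_0e^{-|y|^2/2\varepsilon}\le u_C(y)\le1$, with $c_0>0$ independent of $C$. The gauges of the members of $\mathcal K$ are uniformly Lipschitz. By Arzelà–Ascoli and dominated convergence, $\Phi$ attains its maximum at some $C\in\mathcal K$.

*Step 2: The maximizer is a sublevel set.* Define
$$m=\gamma_\varepsilon*(q/u_C),\qquad F=(\varepsilon m+q)/\gamma .$$
The lower bound on $u_C$ and the Gaussian tails of $q$ show that $m$ is finite and smooth, and that it can be differentiated under the integral.

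By (4.1) and (A2), the function $b=q/(\gamma u_C)$ is log-convex. Consequently,
$$\frac{m(x)}{\gamma(x)}=\int\gamma_\varepsilon(z)\,b(x+z)\,e^{-\langle x,z\rangle-|z|^2/2}\,dz$$
is a mixture of log-convex functions of $x$, and so is convex. The function $q/\gamma$ is strictly convex and coercive, because $\nu$ is symmetric and its support spans $\mathbb R^d$. Hence $F$ is invariant, strictly convex, and coercive.

We can thus choose $\Lambda$ such that $C'=\{F\le\Lambda\}$ belongs to $\mathcal K$. Using $\log t\le t-1$, Fubini's theorem, and $\gamma(C)=\gamma(C')$, we get
$$0\ge\Phi(C')-\Phi(C)\ge\int_CF\,d\gamma-\int_{C'}F\,d\gamma=\int_{C\triangle C'}|F-\Lambda|\,d\gamma .$$
It follows that $C=C'$. In particular, $C$ is compact and
$$\varepsilon m+q\le\Lambda\gamma\ \text{ on }C,\quad\text{with equality on }\partial C.\tag{4.3}$$

*Step 3: Bounding the multiplier.* Let $(X,Y)$ have density $1_C(x)\gamma_\varepsilon(y-x)q(y)/u_C(y)$. Its marginals are $m1_C$ and $q$. Let $n$ be the outer unit normal. For smooth $\psi$, the divergence theorem gives
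$$\int_{\partial C}\psi\,\langle x,n\rangle\,\varepsilon m\,dS=\varepsilon\,\mathbb E\big[\operatorname{div}(\psi x)(X)\big]+\mathbb E\big[\psi(X)\langle X,Y-X\rangle\big].\tag{4.4}$$
For $\psi=1$, the right side is at most $\varepsilon d+M/4\le M/2$, because $\langle X,Y-X\rangle\le|Y|^2/4$ and $d\le M$. Similarly,
$$\int_{\partial C}\langle x,n\rangle\,q\,dS=\int_C\big(d+\langle x,\nabla\log q\rangle\big)\,q\le d+\sqrt{Md}\le2M .$$
On the other hand, $\langle x,n\rangle\ge r_0$ and (A3) give $\int_{\partial C}\langle x,n\rangle\gamma\,dS\ge1/4$. The boundary equality in (4.3) therefore implies that $\Lambda\le10M$.

We also need to know that $X$ is close to $\Pi Y$. The field $x\mapsto(x-\Pi y)\gamma_\varepsilon(y-x)$ has nonnegative flux through $\partial C$, and $\langle x-\Pi y,x-y\rangle\ge|x-\Pi y|^2$ on $C$. Hence
$$\mathbb E\big[\,|X-\Pi Y|^2\mid Y\big]\le\varepsilon d.\tag{4.5}$$

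*Step 4: Passage to the limit.* For general $\nu$, apply Steps 1–3 with $\varepsilon=1/i$ to $\nu$ conditioned on the centered ball of radius $i$. This gives densities $q^{(i)}$, with second moments at most $M$, and bodies $C_i$.

For some $i_0$ and all $i\ge i_0$, we have $q^{(i_0)}/2\le q^{(i)}\le2q$. Moreover, $q^{(i)}\to q$ pointwise. By (4.3), the $C_i$ lie in the bounded set $\{q^{(i_0)}\le20M\gamma\}$. A subsequence therefore converges to an invariant convex body $C$, and the projections converge pointwise. Property (a) follows from (4.3).

For smooth $\psi\ge0$, the left side of (4.4) is at most $10M\int_{C_i}\operatorname{div}(\psi\gamma x)$. By (4.5) and dominated convergence, we obtain
$$\int\psi(\Pi y)\,\langle\Pi y,y-\Pi y\rangle\,q(y)\,dy\le10M\int_{\partial C}\psi\,\langle x,n\rangle\,\gamma\,dS .$$
This is an inequality between measures on $\partial C$. Since $\langle\Pi y,y-\Pi y\rangle\ge r_0\operatorname{dist}(y,C)$, it shows that almost every $y\notin C$ projects to a point $x$ with a unique normal. At such a point, $\langle\Pi y,y-\Pi y\rangle=\langle x,n\rangle\operatorname{dist}(y,C)$. Cancelling $\langle x,n\rangle$ gives (b). ∎

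### 4.3. From the Body to the Maps

The final ingredient is a stability estimate. Its trace–determinant argument is the one behind Kolesnikov's generalized Talagrand inequality [12, Section 4]. The additional work comes from the singular Jacobian of a projection.

**Proposition 4.4.** *Let $q=\nu*\gamma$ have second moment $M$, and let $T$ be the whitening map. If $C$ is $\Lambda$-adapted to $q$, then $\int|\Pi-T|^2q\le2\log(60\Lambda M^2)$.*

*Proof.* For $y\notin C$, put $n(y)=(y-\Pi y)/|y-\Pi y|$. The map $\Pi$ is the Lipschitz gradient of a convex function, and it is constant along normal rays. Almost everywhere outside $C$, the matrix $\nabla\Pi$ is thus symmetric, positive semidefinite, and annihilates $n$. Let $J$ be its determinant on $n^\perp$.

The set $\Sigma_t=\{\operatorname{dist}(\cdot,C)=t\}$ is a $C^1$ hypersurface with normal $n$. For almost every $t>0$, the map $\Pi$ is differentiable at almost every point of $\Sigma_t$. Fix such a $t$.

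The bijection $y\mapsto y+\tau n(y)$ from $\Sigma_t$ to $\Sigma_{t+\tau}$ does not decrease surface measure, since its inverse is a projection onto a convex set. For compact $E\subseteq\Sigma_t$, we apply in turn the coarea formula, property (b), and the area formula:
$$\int_E\int_0^\infty\tau\,q(y+\tau n)\,d\tau\,dS\le\int_{\Pi^{-1}(\Pi E)}\operatorname{dist}(\cdot,C)\,q\le\Lambda\int_{\Pi E}\gamma\,dS\le\Lambda\int_E\gamma(\Pi y)\,J\,dS .$$

Put $\beta=|\nabla\log q(y)|$. By (4.1), $q(y+\tau n)\ge q(y)e^{-\beta\tau-\tau^2/2}$. Restricting to $\tau\le1/(1+\beta)$ shows that the inner integral is at least $q(y)/(11(1+\beta^2))$. Since $E$ is arbitrary,
$$q\le11\Lambda(1+\beta^2)\,\gamma(\Pi)\,J\quad\text{a.e. outside }C.$$

Define $B=\nabla\Pi+M^{-1}nn^{\mathsf T}$ outside $C$, and $B=I$ inside. Using (a) inside $C$, we obtain
$$q\le11\Lambda M(1+\beta^2)\,\gamma(\Pi)\det B\quad\text{a.e. on }\mathbb R^d.$$
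Substitute (4.2), take logarithms, and use $\log\det(BA^{-1})\le\operatorname{tr}(BA^{-1})-d$. This gives
$$\tfrac12|\Pi|^2-\tfrac12|T|^2-\operatorname{tr}(\nabla\Pi\,A^{-1})+d\le\log\big(11\Lambda M(1+\beta^2)\big)+M^{-1}\operatorname{tr}A^{-1}.$$

We integrate against $q$. By Lemma 4.1 with $S=\Pi$, and since $\int|T|^2q=d$, the left side becomes $\frac12\int|\Pi-T|^2q$. Lemma 4.1 with $S=\mathrm{id}$ gives $\int q\operatorname{tr}A^{-1}\le\sqrt{Md}\le M$. Finally, $\int(1+\beta^2)q\le2M$. By Jensen's inequality, the right side is at most $\log(22\Lambda M^2)+1\le\log(60\Lambda M^2)$. ∎

*Proof of Theorem 3.2.* Let $\nu$ be the average over $\mathcal G$ of $\frac12\gamma+\frac12\sum_j\pi_j\nu_j$. The density $q=\nu*\gamma$ has second moment at most $3\bar M/2$, so Proposition 4.3 provides an invariant body that is $15\bar M$-adapted to $q$. Since $q_j\le(2|\mathcal G|/\pi_j)\,q$, this body is $(30|\mathcal G|\bar M/\pi_j)$-adapted to $q_j$. We conclude with Proposition 4.4. ∎

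## 5. Priors That Attain the Bound

### 5.1. Encoding the Support in the Amplitude

For sparse signals made of long blocks, block soft-thresholding is known to lose a factor of 2 against a nonconvex shrinker [7]. We arrange for the amplitude of the signal to reveal its active block. A convex regularizer can then avoid the loss, whereas no seminorm can.

Let $N\ge2$, $k\ge1$, and $d=1+Nk$. Write $x=(x_0,x_1,\dots,x_N)$ with $x_0\in\mathbb R$ and $x_m\in\mathbb R^k$. Let $\iota_m\theta\in\mathbb R^{Nk}$ carry $\theta$ in block $m$ and zeros elsewhere. Set
$$t_m=1+m/N,\qquad L=10d^9,\qquad\eta=1/(4d^6).$$
The noise level is $\sigma=1$, and the signal is
$$s=\xi L\,t_n\,(1,\eta\,\iota_n\theta).\tag{5.1}$$
Here $\xi\in\{\pm1\}$ and $n\in\{1,\dots,N\}$ are uniform, $\theta\sim N(0,I_k)$, and all three are independent. This prior is a symmetric mixture of $2N$ Gaussians, with $\ell_1=O(\log d)$.

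**Theorem 5.1 (Price of equivariance).** *For the prior (5.1), there is a symmetric, coercive, convex $g:\mathbb R^d\to\mathbb R$ with $\mathcal E_1(\operatorname{prox}_g)^2\le k+7$. In contrast, uniformly over all denoisers $f$ of seminorm type:*

1. *$\mathcal E_1(f)^2\ge(2-o(1))\,k$ as $\min(N,k)\to\infty$;*
2. *$\mathcal E_1(f)^2\ge(\log N)/300$ if $k=1$ and $N$ is large enough.*

With $N=k$, Item 1 shows that neither leading constant in Theorem 3.1 can be lowered below $\sqrt2$. With $N$ large and fixed, it shows that a loss close to 3 dB persists while the error per pixel stays bounded away from zero. Item 2 shows that the remainders cannot be reduced to $o(\sigma\sqrt{\log d})$, whatever the leading constant.

*Proof.* *The convex regularizer.* Define
$$g(x)=\max_{1\le j\le N}\Big(t_j|x_0|-\tfrac12Lt_j^2+d\sum_{m\notin\{0,j\}}|x_m|\Big).$$
For every $v\in\partial g(s)$, we have $\operatorname{prox}_g(s+v)=s$. The error is therefore at most $|w-v|$, as in [17].

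At $x=s$, term $j\ne n$ minus term $n$ equals $d|s_n|-\frac12L(t_j-t_n)^2$. This is nonpositive when $|\theta|\le d^3$. In that case, we may take $v_0=\xi t_n$ and $v_n=0$, and let each other $v_m$ be the projection of $w_m$ onto the ball of radius $d$. Since $(t-d)_+\le t^2/(4d)$ and $\mathbb E|w_m|^4\le3k^2$, the conditional mean-square error is at most
$$5+k+3Nk^2/(16d^2)\le k+6 .$$
The event $|\theta|>d^3$ has probability at most $d^{-5}$. On it, some subgradient at $s$ has $|v|^2\le4+Nd^2$, so the conditional mean-square error is at most $3d^3$. This proves the first assertion.

*A constraint on every seminorm.* Let $f$ be of seminorm type, with seminorm $p$. Put $\hat s=f(y)$, $e=\hat s-s$, and $v=y-\hat s=w-e$. We may assume that $\|e\|^2\le2k$ in Item 1 and $\|e\|^2\le\log N$ in Item 2. In both cases, the event $\mathcal A=\{|e|,|w|,|\theta|\le d\}$ has probability at least $1-3/d$.

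On $\mathcal A$, the coordinate $\hat s_0$ has sign $\xi$, and we can write $\hat s=\hat s_0(1,\eta z)$ with
$$|z-\iota_n\theta|\le\frac{d/\eta+d^2}{L-d}\le d^{-2}.$$
Define
$$h(m,\theta')=\min\{p(1,\eta z'):|z'-\iota_m\theta'|\le d^{-2}\},\qquad\Omega_m=\{\theta':h(m,\theta')\le h(n,\theta)\}.$$
The sets $\Omega_m$ are closed and depend only on $(n,\theta)$.

Let $\theta'\in\Omega_m$, with minimizer $z'$. On $\mathcal A$, the point $x=\hat s_0(1,\eta z')$ satisfies $p(x)\le p(\hat s)$, by homogeneity. Hence $\langle v,x-\hat s\rangle\le0$. Since $|v|\le2d$, we deduce that, on $\mathcal A$,
$$\xi\langle v_m,\theta'\rangle\le|v_n|\,|\theta|+4/d\qquad\text{for all }m\text{ and all }\theta'\in\Omega_m.\tag{5.2}$$

Fix $\kappa\in(0,1)$. The variable $U=N^{-1}\sum_m\gamma(\Omega_m)$ is the distribution function of $h(n,\theta)$ evaluated at $h(n,\theta)$. Thus $\mathbb P(U\ge\kappa)\ge1-\kappa$. When $U\ge\kappa$, the set
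$$\mathcal I=\{m:\gamma(\Omega_m)\ge\kappa/2\}$$
has at least $\kappa N/2$ elements. We work on this event, which is independent of $w$.

*Item 1.* For $m\in\mathcal I$, put $D_m=\operatorname{dist}(\xi w_m,\Omega_m)$. By (A4), its conditional second moment is at most $2\log(2/\kappa)$. Choosing a nearest point in (5.2) gives
$$|v_n||\theta|+4/d\ge|w_m|^2-|e_m||w_m|-(|w_m|+|e_m|)D_m .$$
We average over $\mathcal I$. In probability, the average of $|w_m|^2/k$ tends to 1 and that of $D_m^2/k$ tends to 0. The average of $|e_m|^2/k$ is at most $2|e|^2/(\kappa Nk)$, which also tends to 0 in probability. Since $|\theta|^2/k\to1$, Cauchy–Schwarz yields
$$\|v_n\|^2\ge(1-\kappa-o(1))\,k .$$

It remains to account for the noise in the active block. The residual $v$ is a function of $y$, and
$$\mathbb E[w_n\mid y,n,\xi]=\frac{y_n}{1+(L\eta t_n)^2}.$$
This vector has $L^2$-norm at most $d^{-2}$, while $\|v\|\le2\sqrt d$. Hence $\mathbb E\langle w_n,v_n\rangle\to0$, and
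$$\|e\|^2\ge\|w_n-v_n\|^2\ge(2-\kappa-o(1))\,k .$$
Since $\kappa$ is arbitrary, Item 1 follows.

*Item 2.* Take $\kappa=1/2$. Because $\gamma([-1/4,1/4])<1/4$, each $\Omega_m$ with $m\in\mathcal I$ contains a point $\theta_m$ with $|\theta_m|\ge1/4$. We choose its sign as a function of $(n,\theta)$. With conditional probability tending to one, some $m\in\mathcal I$ satisfies $\xi\operatorname{sign}(\theta_m)w_m\ge\sqrt{\log N}$.

For large $N$, this occurs together with $\mathcal A$ and $|\theta|,|w_n|\le2$ with probability at least $1/3$. On that event, either $|e|>\sqrt{\log N}$, or (5.2) gives
$$\tfrac14\big(\sqrt{\log N}-|e|\big)\le2(2+|e|)+4/d .$$
In both cases, $|e|\ge\sqrt{\log N}/10$ for large $N$. ∎

### 5.2. Discussion

Up to the logarithmic remainder, the two universal architectures of [20] can be outperformed in denoising by at most 4.32 dB by any nonexpansive method. This holds even if the competitor is retrained at every noise level. On mixtures of log-concave priors, no estimator gains more than a factor of 2, and a convex regularizer can attain that gain.

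We have not determined the optimal factor for general priors, which lies in $[2,2.7]$. Our upper bound is also an existence result for denoising. It gives no efficient bound on the size of the dictionary, and it does not cover general forward operators or the weighted $\ell_1$ filterbanks implemented in [20].

## Appendix A: Classical Results

**(A1) Optimal transport.** Let $q$ be a smooth positive probability density on $\mathbb R^d$ with finite second moment. There is a unique gradient $T$ of a convex function that transports $q$ to $\gamma$ [2], and $T$ is a smooth diffeomorphism [6]. If $-\nabla^2\log q\preceq I$, then $\nabla T\preceq I$. This is Caffarelli's contraction theorem [3], in the form given in [5].

**(A2) Prékopa's theorem** [18]. The convolution of a Gaussian density with a log-concave distribution, or with the indicator of a convex set, is log-concave.

**(A3) Gaussian isoperimetry** [1]. A convex body with $\gamma(C)=1/2$ satisfies $\int_{\partial C}\gamma\,dS\ge1/\sqrt{2\pi}$.

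**(A4) Talagrand's inequality** [19], applied to $\gamma$ conditioned on a closed set $\Omega$, gives $\mathbb E\operatorname{dist}(w,\Omega)^2\le2\log(1/\gamma(\Omega))$.

**(A5) Hermite expansions** [1]. Let $h=\sum_nh_n$ and $\tilde h=\sum_n\tilde h_n$ be the orthogonal expansions in $L^2(\gamma)$, by degree, of two Lipschitz maps. Then
$$\int h\big(\rho w+\sqrt{1-\rho^2}\,z\big)\,d\gamma(z)=\sum_n\rho^nh_n(w),\qquad\mathbb E\operatorname{tr}\big(\nabla h\,\nabla\tilde h^{\mathsf T}\big)=\sum_nn\,\mathbb E\langle h_n,\tilde h_n\rangle .$$
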